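# Critical Stepsizes for Affine Wavelet Frames in Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pati and Krishnaprasad represented every function in $L^2(\mathbb R)$ by a network with one hidden layer, by grouping logistic neurons in threes to form an affine frame. They checked the frame property numerically for dilation stepsize $a=2$ and small translation stepsizes $b$, and left open how large the stepsizes may be. In this paper we give an asymptotically exact answer. For a class of smooth sigmoids that includes the logistic, arctangent and error functions, the critical dilation is $1/r(b)$, where $r(b)$ is an explicit series. For all large $a$, uniformly in $b$, the system is a frame if $a\,r(b)\le 1-o(1)$, and a Riesz sequence of infinite codimension if $a\,r(b)\ge 1+o(1)$. An analogous law holds for higher differences and derivatives, including the Mexican hat. When $b$ divides the spacing of the neurons, every sigmoid of bounded variation yields a frame for every $a>1$. In that case we also characterize all admissible sets of input weights.

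## 1 Introduction

Density theorems such as that of Cybenko [5] show that sigmoidal networks can approximate large classes of maps, but they do not supply the weights. Pati and Krishnaprasad [12, Theorem 4.1] obtained the weights from a wavelet expansion. With $s(x)=(1+e^{-2x})^{-1}$ they formed

$$\psi(x)=s(x+2)-2s(x)+s(x-2),\qquad \psi_{mn}(x)=a^{n/2}\psi(a^nx-mb). \tag{1}$$

A numerical application of a test of Daubechies [6] showed that $\{\psi_{mn}\}$ is a frame for $a=2$ and $0<b\le0.57$. They remarked that these values are unlikely to be optimal, and that the largest possible stepsizes are wanted because they give the sparsest hidden layer.

The general theory of affine frames does not locate these stepsizes. The test in [6], its refinements (see Lemvig and van Velthoven [10]), and the approximate duals of Bui and Laugesen [2] give sufficient conditions only. The necessary condition of Chui and Shi [4], that $\sum_n|\widehat\psi(a^n\omega)|^2$ be bounded above and below, holds for (1) with every $a>1$. There is also no critical density common to all wavelets [6, 9]. Later constructions of frames from activation functions, by Shaham, Cloninger and Coifman [15] and by Hur, Lim and Lim [8], use a fixed dyadic set of scales.

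The closest sharp result is due to Seip [14]. The Cauchy wavelet, with Fourier transform $\omega^Me^{-\omega}\mathbf 1_{\omega>0}$, generates a frame for the Hardy space exactly when $b\log a<2\pi/M$. His proof uses the analyticity of the Cauchy wavelet transform, which is not available for (1).

We prove two results. Theorem 4.1 extends the representation theorem of [12] to every sigmoid of bounded variation and every dilation stepsize, provided that $b$ divides the spacing of the neurons. Theorem 4.2, the main result, treats all $b>0$ for a class of smooth sigmoids. It gives a sufficient and a necessary condition whose thresholds agree to within a factor tending to one as $a\to\infty$. To our knowledge, no matching conditions of this kind were known for (1) or for the Mexican hat.

Sections 2 and 3 contain definitions and preliminaries. The two theorems appear in Section 4, and Section 5 evaluates the critical stepsizes in examples. The proof of Theorem 4.2 is given in Appendix A.

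## 2 Feedforward Networks and Sigmoids

A network with one input, one hidden layer and a linear output node computes $\sum_j c_j\sigma(w_jx-t_j)$. As in [12], we allow countably many hidden nodes, collected into finite groups that each form a wavelet. The sum over the groups is required to converge in $L^2(\mathbb R)$.

We write $\widehat f(\omega)=\int f(x)e^{-i\omega x}dx$ and $\operatorname{sinc}u=(\sin u)/u$, with $\operatorname{sinc}0=1$.

**Definition 2.1** *A sigmoid is a real function $\sigma$ of bounded variation with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. Put*

$$\kappa(\omega)=\int e^{-i\omega x}\,d\sigma(x).$$

*The sigmoid is regular if $V=-\log|\kappa|$ is finite and locally Lipschitz and, for some $c,C>0$,*

$$V(\omega)\ge c|\omega|-C,\qquad |V'(\omega)|\le C(1+|\omega|)\quad\text{a.e.} \tag{2}$$

For every sigmoid, $\kappa$ is bounded and continuous, and $\kappa(0)=1$. The following sigmoids are regular.

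| $\sigma(x)$ | $\kappa(\omega)$ |
|---|---|
| $(1+e^{-qx})^{-1}$, $q>0$ | $(\pi\omega/q)/\sinh(\pi\omega/q)$ |
| $\frac12+\frac1\pi\arctan x$ | $e^{-\lvert\omega\rvert}$ |
| standard normal distribution function | $e^{-\omega^2/2}$ |

For $h>0$ let $\Delta_hg(x)=g(x+h/2)-g(x-h/2)$. This operator multiplies Fourier transforms by $2i\sin(h\omega/2)$. Since $\Delta_h\sigma=\mathbf 1_{[-h/2,h/2]}*d\sigma$ almost everywhere,

$$\widehat{\Delta_h\sigma}(\omega)=h\operatorname{sinc}(h\omega/2)\,\kappa(\omega). \tag{3}$$

The wavelets of [12] have the form $\Delta_h\Delta_{h'}\sigma$ with $\sigma$ logistic. They use three neurons if $h=h'$ and four otherwise.

## 3 Frames and Discrete Affine Systems

### 3.1 Frames and Riesz Sequences

A family $\{g_i\}\subset L^2(\mathbb R)$ is a *frame* if there are constants $0<A\le B<\infty$ such that

$$A\|f\|^2\le\sum_i|\langle f,g_i\rangle|^2\le B\|f\|^2\qquad\text{for all }f.$$

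The operator $Sf=\sum\langle f,g_i\rangle g_i$ is then invertible, and $f=\sum\langle f,S^{-1}g_i\rangle g_i$ with unconditional convergence.

A family satisfying the upper inequality is a *Bessel family*. A *Riesz sequence* is a family for which $\|\sum c_ig_i\|^2$ is comparable to $\sum|c_i|^2$. A Bessel family is a Riesz sequence if $f\mapsto(\langle f,g_i\rangle)$ maps onto $\ell^2$. These facts can be found in [3]. The *codimension* of a family is that of its closed span. We use complex scalars; for real wavelets the conclusions carry over to real scalars.

### 3.2 Periodization in Frequency

Fix $b>0$, and put $\Lambda=2\pi/b$ and $I=[-\Lambda/2,\Lambda/2]$. We use the standard bracket product (cf. [13]),

$$[F,g](\xi)=\sum_{k\in\mathbb Z}F(\xi+k\Lambda)\overline{g(\xi+k\Lambda)},$$

and write $\|\cdot\|_I$ for the norm of $L^2(I)$.

Let $W\subset(0,\infty)$ be a countable set of input weights, with real offsets $t_w$. For $f,\psi\in L^2(\mathbb R)$ put

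$$\psi_{m,w}(x)=w^{1/2}\psi(wx-mb-t_w),\qquad F_w(\eta)=w^{1/2}e^{it_w\eta}\widehat f(w\eta).$$

The formulas of Plancherel and Parseval give

$$\langle f,\psi_{m,w}\rangle=\frac1{2\pi}\int_I[F_w,\widehat\psi](\xi)\,e^{imb\xi}d\xi,\qquad \sum_m|\langle f,\psi_{m,w}\rangle|^2=\frac{\|[F_w,\widehat\psi]\|_I^2}{2\pi b}. \tag{4}$$

Two conditions on $W$ will be used.

**(W1)** The number of points of $W$ in $[u,2u]$ is bounded independently of $u>0$.

**(W2)** For some $R>1$, every interval $[u,Ru]$ with $u>0$ meets $W$.

Both hold for $W=\{a^n:n\in\mathbb Z\}$ with any $a>1$.

**Lemma 3.1** *Suppose that*

$$|g(\eta)|\le C\min(|\eta|,|\eta|^{-1}). \tag{5}$$

*Then, with $C'$ depending only on $C$ and $b$,*

$$\sum_{w\in W}\big\|[\,|F_w|,|g|\,]\big\|_I^2\le C'\int|\widehat f(\omega)|^2\sum_{w\in W}\min\big(|\omega/w|^2,|\omega/w|^{-1/2}\big)\,d\omega. \tag{6}$$

*Under (W1) the right side is at most a constant times $\|\widehat f\|^2$. In particular, $\{\psi_{m,w}\}$ is then a Bessel family whenever $\widehat\psi$ satisfies (5).*

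*Proof.* The weight $v(\eta)=(1+|\eta|)^{-3/2}$ has bounded $\Lambda$-periodization. By the Cauchy–Schwarz inequality, the term with index $w$ is at most a constant times $\int|F_w|^2|g|^2/v$. Apply (5) and substitute $\omega=w\eta$ to obtain (6). For the last assertions, sum over octaves and use (4). ∎

## 4 Dilations and Translations of Sigmoids

### 4.1 Frames From Arbitrary Sigmoids

Let $\sigma$ be any sigmoid. Put $\varphi=\Delta_{h'}\sigma$ and $\psi=\Delta_h\varphi$, and let $b=h/\ell$ for a positive integer $\ell$. By (3), $\widehat\psi$ satisfies (5).

Assume (W1) and (W2). Lemma 3.1 gives the upper frame bound. For the lower bound, note that $h\Lambda/2=\pi\ell$, so a common factor can be taken out of the bracket. For $\xi\in I$,

$$[F_w,\widehat\psi](\xi)=-2i\sin(h\xi/2)\Big(F_w(\xi)\overline{\widehat\varphi(\xi)}+A_w(\xi)\Big),$$

where

$$A_w(\xi)=\sum_{k\ne0}(-1)^{k\ell}F_w(\xi+k\Lambda)\overline{\widehat\varphi(\xi+k\Lambda)}.$$

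Lemma 3.1, applied to $g=\widehat\varphi\,\mathbf 1_{|\eta|\ge\Lambda/2}$, gives $\sum_w\|A_w\|_I^2\le C_0\|\widehat f\|^2$.

Choose $0<\delta_0\le\pi/h$ so that $|\widehat\varphi|\ge h'/2$ on $[-\delta_0,\delta_0]$. For $0<\delta<\delta_0$ let $E=\{\delta\le|\xi|\le\delta_0\}\subset I$. On $E$ we have $|2\sin(h\xi/2)|\ge2h\delta/\pi$. Therefore

$$\frac{h'^2}{4}\sum_w\int_E|F_w|^2\le\frac{\pi^2}{2h^2\delta^2}\sum_w\|[F_w,\widehat\psi]\|_I^2+2C_0\|\widehat f\|^2. \tag{7}$$

The sum on the left equals

$$\int|\widehat f(\omega)|^2\,\#\big(W\cap[\,|\omega|/\delta_0,\ |\omega|/\delta\,]\big)\,d\omega .$$

By (W2), the counting function tends to infinity as $\delta\to0$, uniformly in $\omega\neq0$. The constant $C_0$ does not depend on $\delta$. Fix $\delta$ so small that the left side of (7) is at least $(2C_0+1)\|\widehat f\|^2$. Then (7) and (4) give a lower frame bound.

Conversely, suppose that $\{\psi_{m,w}\}$ is a frame. Let $\widehat f$ be the indicator of $[\delta_0u/2,\delta_0u]$. For $w\in[u,2u]$, the function $F_w$ is supported in $[\delta_0/4,\delta_0]\subset I$, where $|\widehat\psi|$ is bounded below. Each such $w$ therefore contributes at least a fixed multiple of $\|f\|^2$ in (4), and the upper frame bound forces (W1).

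If (W2) fails, then $W$ misses intervals $[u/R,Ru]$ with $R$ arbitrarily large. When $\widehat f$ is the indicator of $[u,2u]$, the right side of (6) is $O(R^{-1/2})\|\widehat f\|^2$. This contradicts the lower frame bound. We have established the following.

**Theorem 4.1** *Let $\sigma$ be any sigmoid, let $h,h'>0$, let $\psi=\Delta_h\Delta_{h'}\sigma$, and let $h/b$ be a positive integer. For any offsets $t_w$, the family $\{\psi_{m,w}:m\in\mathbb Z,\ w\in W\}$ is a frame for $L^2(\mathbb R)$ if and only if $W$ satisfies (W1) and (W2). In that case every $f\in L^2(\mathbb R)$ is represented by the network*

$$f=\sum_{m,w}\langle f,S^{-1}\psi_{m,w}\rangle\,\psi_{m,w}.$$

*In particular, $(\psi,a,b)$ generates an affine frame for every $a>1$.*

**Remarks:**

(a) Take $h=h'=b$. For every sigmoid and every pair $a>1$, $b>0$, second differences of the neurons $\sigma(a^nx-mb)$ then give a frame. No continuity, symmetry or rate of decay is required of $\sigma$.

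(b) The divisibility hypothesis is a condition of Strang–Fix type. Spanning theorems for affine systems generated by a bump, or by a difference of bumps, are due to Filippov and Oswald [7] and to Bui and Laugesen [1]. The idea of suppressing aliasing by averaging over many scales appears in [1]. Inequality (7) uses that idea to obtain a frame bound.

### 4.2 The Critical Dilation

Now let $\sigma$ be regular and let $b>0$ be arbitrary. Fix an integer $M\ge1$ and a number $h\ge0$, and put

$$\psi=h^{-(M+1)}\Delta_h^{M+1}\sigma\quad(h>0),\qquad\psi=\sigma^{(M+1)}\quad(h=0). \tag{8}$$

Up to a constant factor, the three-neuron wavelet is the case $M=1$, $h>0$. In all cases

$$\widehat\psi(\omega)=(i\omega)^MP(\omega),\qquad P(\omega)=\operatorname{sinc}^{M+1}(h\omega/2)\,\kappa(\omega).$$

**Definition 4.1** *The ripple of $\psi$ at stepsize $b$ is*

$$r(b)=\Big(\sum_{k\ne0}|P(2\pi k/b)|^2\Big)^{1/2}.$$

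To interpret it, write $\psi=\Phi^{(M)}$ with $\widehat\Phi=P$. Then $r(b)$ is the root mean square deviation of $b\sum_m\Phi(x-mb)$ from the constant 1. Deviations of this kind are the saturation errors studied by Maz'ya and Schmidt [11].

**Theorem 4.2** *Let $\sigma$ be a regular sigmoid, let $\psi$ be given by (8), and put*

$$\varepsilon(a)=a^{-1/(M+1)}\log a.$$

*There are constants $a_0$ and $C_1$, depending only on $\sigma$, $h$ and $M$, such that the following hold for all $a\ge a_0$ and all $b>0$, with $\psi_{mn}(x)=a^{n/2}\psi(a^nx-mb)$.*

*(1) If $a^Mr(b)\le1-C_1\varepsilon(a)$, then $\{\psi_{mn}\}$ is a frame for $L^2(\mathbb R)$. Hence $f=\sum\langle f,S^{-1}\psi_{mn}\rangle\psi_{mn}$ for every $f\in L^2(\mathbb R)$.*

*(2) If $a^Mr(b)\ge1+C_1\varepsilon(a)$, then $\{\psi_{mn}\}$ is a Riesz sequence of infinite codimension.*

The proof is in Appendix A. When the ripple is small, the restriction $a\ge a_0$ can be removed.

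**Corollary 4.1** *Let $\sigma$ and $\psi$ be as in Theorem 4.2, and put $a_c(b)=r(b)^{-1/M}$.*

*(1) For each $\delta\in(0,1)$ there is $r_0>0$ with the following property. If $0<r(b)\le r_0$, then $\{\psi_{mn}\}$ is a frame for all $1<a\le(1-\delta)a_c(b)$, and is a Riesz sequence of infinite codimension for all $a\ge(1+\delta)a_c(b)$.*

*(2) The system is a frame for every $a>1$ if and only if $h/b$ is a positive integer.*

*Proof.* Choose $a_1\ge a_0$ with $C_1\varepsilon(a)\le\delta$ for $a\ge a_1$. Choose $r_0$ with $(1-\delta)r_0^{-1/M}\ge a_1^2$. Theorem 4.2 gives (1) for $a\ge a_1$. If $1<a<a_1$, some power of $a$ lies in $[a_1,a_1^2]$. The system therefore contains a frame, and it is a Bessel family by Lemma 3.1, so it is a frame.

Since $\kappa$ has no zeros, $r(b)=0$ exactly when $h/b$ is a positive integer. In that case the argument just given applies to all $a>1$. Otherwise Theorem 4.2(2) applies for large $a$. ∎

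Note that $r(b)\to0$ as $b\to0$. If $h>0$, then also $r(b)\to0$ as $b\to h/\ell$, for each positive integer $\ell$.

## 5 Stepsizes for Network Synthesis

The synthesis procedures of [12] fix the input weights and biases on an affine lattice and fit only the output weights. In case (2) of Theorem 4.2 there are targets orthogonal to every wavelet on the lattice, so no choice of wavelet coefficients can approximate them. We now evaluate the threshold in examples.

### 5.1 The Logistic Wavelet

For the wavelet (1) we have $M=1$, $h=2$, and

$$P(\omega)=\frac{\pi\sin^2\omega}{2\omega\sinh(\pi\omega/2)},\qquad r(b)^2=\frac{b^2}{8}\sum_{k\ge1}\frac{\sin^4(2\pi k/b)}{k^2\sinh^2(\pi^2k/b)}. \tag{9}$$

Every dilation is admissible precisely for $b=2,\,1,\,2/3,\,1/2,\dots$. Since $|\sin kx|\le k|\sin x|$, the first term of the series dominates as $b\to0$. Through all other values of $b$, therefore,

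$$a_c(b)\sim\frac{\sqrt2\,e^{\pi^2/b}}{b\,\sin^2(2\pi/b)}.$$

The criteria of Appendix A also give explicit numbers. For the range of $b$ considered in [12] they yield the following, which is verified in Section A.2.

**Proposition 5.1** *The system (1) is a frame whenever $0<b\le0.57$ and $1<a\le8\cdot10^7$. For $b=0.57$ it is incomplete for every $a\ge8.3\cdot10^7$.*

**Remark:** The test of [6] is printed in [12] with frequency shifts $k/b$, whereas the Fourier convention used there calls for $2\pi k/b$. At $a=2$ that test should therefore allow a longer range of $b$ than was reported. None of our results depends on this point.

### 5.2 Derivatives of Sigmoids

The normal distribution function, with $h=0$ and $M=2$, gives a multiple of the Mexican hat $(1-x^2)e^{-x^2/2}$. Its critical dilation satisfies

$$a_c(b)\sim2^{-1/4}e^{\pi^2/b^2}\qquad(b\to0).$$

The arctangent, with $h=0$, gives the derivatives of the Poisson kernel, for which $a_c(b)^M\sim2^{-1/2}e^{2\pi/b}$. For comparison, Seip's threshold for the Cauchy wavelet is $a^M=e^{2\pi/b}$. The factor $2^{-1/2}$ arises because a real wavelet has two leading aliases, at $\pm2\pi/b$.

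## 6 Conclusions and Discussion

For regular sigmoids and large dilations, the product $a^Mr(b)$ decides whether the wavelet network represents all of $L^2(\mathbb R)$, except in a band of width $O(\varepsilon(a))$ about the value 1. When the translation stepsize divides the spacing of the neurons, the representation holds for every sigmoid and every dilation.

We have not determined what happens inside the band, or for general $a<a_0$ when the ripple is not small. Large dilations also have a cost: the gap argument of Section 4.1 shows that, for fixed $b$, the lower frame bound tends to zero as $a\to\infty$. All of the results concern networks with a single input.

## Appendix

## A Locating the Critical Stepsizes

We first prove two general criteria. Let $a>1$ and $b>0$. Suppose that $\widehat\psi=(i\omega)^MP$ satisfies (5), and that $P$ is bounded and nonzero almost everywhere. By Lemma 3.1, $\{\psi_{mn}\}$ is a Bessel family.

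For $E\subset\mathbb R$ define the $\Lambda$-periodic function

$$N_E(\xi)=\Big(\sum_{k:\ \xi+k\Lambda\in E}|P(\xi+k\Lambda)|^2\Big)^{1/2}.$$

If $G$ vanishes outside $E$, the Cauchy–Schwarz inequality gives

$$|[G,P](\xi)|^2\le N_E(\xi)^2\sum_k|G(\xi+k\Lambda)|^2. \tag{10}$$

For $f\in L^2(\mathbb R)$ put $G_n(\eta)=\eta^Ma^{n/2}\widehat f(a^n\eta)$. By (4), the numbers $\langle f,\psi_{mn}\rangle$, $m\in\mathbb Z$, are a fixed nonzero multiple of the Fourier coefficients of $[G_n,P]$. Different scales are linked by

$$G_n=D_jG_{n-j},\qquad\text{where}\quad D_jG(\eta)=a^{j/2-jM}G(a^j\eta),\quad\|D_jG\|=a^{-jM}\|G\|. \tag{11}$$

**Theorem A.1** *Let $0<T\le\Lambda/2$, and suppose that $m_0=\inf_{|\xi|\le T}|P(\xi)|>0$. Put $E_j=\{a^{j-1}T<|\eta|\le a^jT\}$. If*

$$\theta=\sum_{j\ge1}a^{jM}\sup_{|\xi|\le T}\frac{N_{E_j}(\xi)}{|P(\xi)|}<1,$$

*then $\{\psi_{mn}\}$ is a frame for $L^2(\mathbb R)$.*

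*Proof.* Let $x_n$ be the norm of $G_n$ in $L^2[-T,T]$. Then

$$\sum_nx_n^2=\int|\widehat f(\omega)|^2\sum_{n:\ |\omega|\le a^nT}|a^{-n}\omega|^{2M}d\omega .$$

The inner sum is geometric, and its largest term lies between $(T/a)^{2M}$ and $T^{2M}$. Hence $x\in\ell^2$ and $\|x\|\ge(T/a)^M\|\widehat f\|$.

Almost every $\xi\in[-T,T]$ is the only point of $\xi+\Lambda\mathbb Z$ in that interval. For such $\xi$,

$$G_n(\xi)\overline{P(\xi)}=[G_n,P](\xi)-\sum_{j\ge1}[\mathbf 1_{E_j}G_n,P](\xi).$$

By (11), $\|\mathbf 1_{E_j}G_n\|\le a^{jM}x_{n+j}$. Divide by $\overline P$, take norms on $[-T,T]$, and apply (10). With $\theta_j$ denoting the $j$th term of $\theta$, this gives

$$x_n\le m_0^{-1}\|[G_n,P]\|_I+\sum_{j\ge1}\theta_jx_{n+j}.$$

Taking $\ell^2$ norms yields

$$(1-\theta)\|x\|\le m_0^{-1}\Big(\sum_n\|[G_n,P]\|_I^2\Big)^{1/2}.$$

By (4), this is a lower frame bound. ∎

**Theorem A.2** *Let $\Omega=\{\lambda\le|\eta|\le K\}$, where $\lambda>0$ and $\lambda+\Lambda<K<a\lambda$. Suppose that $\inf N_\Omega>0$ and*

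$$\theta'=\sum_{j\ne0}a^{-jM}\sup_\xi\frac{N_{a^{-j}\Omega}(\xi)}{N_\Omega(\xi)}<1.$$

*Then $\{\psi_{mn}\}$ is a Riesz sequence of infinite codimension.*

*Proof.* For $u\in L^2(I)$, extended periodically, put $Ru=\mathbf 1_\Omega Pu/N_\Omega^2$. Then

$$[Ru,P]=u,\qquad\|Ru\|=\|u/N_\Omega\|_I.$$

Define an operator $\mathcal B$ on $\mathcal H=\ell^2(\mathbb Z;L^2(\Omega))$ by

$$(\mathcal BH)_n=\sum_{j\ne0}R\,[D_jH_{n-j},P].$$

The function $D_jH_{n-j}$ vanishes outside $a^{-j}\Omega$. Thus (10) and (11) give $\|\mathcal B\|\le\theta'<1$.

Given $Z\in\mathcal H$, solve $H+\mathcal BH=Z$. The sets $a^n\Omega$ are disjoint, so we may define $f$ by

$$\eta^Ma^{n/2}\widehat f(a^n\eta)=H_n(\eta)\qquad(\eta\in\Omega,\ n\in\mathbb Z),$$

with $\widehat f=0$ elsewhere. Since $\|\widehat f\|^2=\sum_n\int_\Omega|H_n|^2|\eta|^{-2M}$, the map $Z\mapsto f$ is a linear injection into $L^2(\mathbb R)$.

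By (11), $G_n=\sum_jD_jH_{n-j}$, and the terms have disjoint supports. The product $G_n\overline P$ is integrable, so its periodization converges absolutely almost everywhere and may be regrouped. The map $G\mapsto[G,P]$ is also bounded from $L^2(\Omega)$ to $L^2(I)$. Therefore

$$[G_n,P]=[H_n,P]+\sum_{j\ne0}[D_jH_{n-j},P]=[H_n+(\mathcal BH)_n,P]=[Z_n,P]. \tag{12}$$

Taking $Z_n=Ru_n$ in (12) shows that $([G_n,P])_n$ can be any element of $\ell^2(\mathbb Z;L^2(I))$. The coefficient map is thus onto $\ell^2(\mathbb Z^2)$, and the system is a Riesz sequence.

Finally, choose an interval $J$ of positive length less than $\Lambda$ such that $J$ and $J+\Lambda$ lie in $\Omega$. For $v\in L^2(J)$ put

$$Z_0(\eta)=v(\eta)\overline{P(\eta+\Lambda)},\qquad Z_0(\eta+\Lambda)=-v(\eta)\overline{P(\eta)}\qquad(\eta\in J).$$

Let $Z_0=0$ elsewhere, and let $Z_n=0$ for $n\neq0$. Then every bracket in (12) vanishes, so $f$ is orthogonal to every $\psi_{mn}$. The map $v\mapsto f$ is injective, so the codimension is infinite. ∎

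### A.1 Proof of Theorem 4.2

In this section all constants depend only on $\sigma$, $h$ and $M$. The same is true of the meaning of "large $a$", and all $o(\cdot)$ terms are uniform in $b$. Write $\nu=M+1$, $r=r(b)$, $\varepsilon=\varepsilon(a)$, and

$$p(\omega)=|P(\omega)|^{1/\nu}=|\operatorname{sinc}(h\omega/2)|\,e^{-V(\omega)/\nu}.$$

By (2), $p$ is locally Lipschitz, and there is $c>0$, fixed from now on, such that

$$|P(\omega)|\le|\kappa(\omega)|\le Ce^{-c|\omega|},\qquad|p'(\omega)|\le Ce^{-c|\omega|},\qquad|\kappa(\omega)|\ge e^{-C(1+\omega^2)}. \tag{13}$$

In particular, the standing hypotheses of this appendix hold. Summing a geometric series gives

$$N_{\{|\eta|\ge t\}}(\xi)\le C(1+\Lambda^{-1})^{1/2}e^{-ct}\qquad(t\ge0,\ \xi\in\mathbb R). \tag{14}$$

Fix $\Lambda_0\in(0,1]$ with $|P|\ge1/2$ on $[0,4\Lambda_0]$, and set

$$K=\frac{4M+1}{c}\log a,\qquad T=\frac Ka,\qquad\lambda=a^{-1/2},\qquad\Omega=\{\lambda\le|\eta|\le K\}.$$

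For large $a$ we have $K>4$ and $T<\lambda<\Lambda_0/4$. In particular, $K<a\lambda$. Moreover $1/a\le T=o(\varepsilon)$, and $|P|=1+O(T)$ on $[-T,T]$.

**Step I: The case $\Lambda\le\Lambda_0$.** Here $r\ge|P(\Lambda)|\ge1/2$, so the hypothesis of part (1) cannot hold for $a\ge2$. We prove the conclusion of part (2).

Every class $\xi+\Lambda\mathbb Z$ has at least $2\Lambda_0/\Lambda$ points in $[\Lambda_0,4\Lambda_0]\subset\Omega$. Hence $N_\Omega^2\ge\Lambda_0/(2\Lambda)$. Together with (14), this gives

$$\theta'\le C\sum_{j\ge1}a^{-jM}+C\sum_{j\ge1}a^{jM}\exp(-ca^{j-1/2})<1$$

for large $a$. Since $\lambda+\Lambda<K$, Theorem A.2 applies.

In the remaining steps we assume $\Lambda>\Lambda_0$.

**Step II: Comparison with the ripple.** Let $|\xi|\le T$. Then $|\xi|<\lambda$, while $|\xi+k\Lambda|>\lambda$ for $k\ne0$. It follows that $N_\Omega(\xi)=N_{E_1}(\xi)$. It also follows that $N_\Omega(\xi)^{1/\nu}$ is the $\ell^{2\nu}$ norm of $(p(\xi+k\Lambda))_{k\ne0}$, with the terms for which $|\xi+k\Lambda|>K$ removed.

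By (14), the removed terms have norm at most $Ce^{-cK/\nu}\le CT$. By (13),

$$|p(\xi+k\Lambda)-p(k\Lambda)|\le CTe^{-c|k|\Lambda_0}.$$

The $\ell^{2\nu}$ norm of $(p(k\Lambda))_{k\neq0}$ is $r^{1/\nu}$. The triangle inequality therefore gives $|N_\Omega(\xi)^{1/\nu}-r^{1/\nu}|\le CT$. Since $a^{M/\nu}T$ is a constant multiple of $\varepsilon$,

$$\Big|\big(a^MN_\Omega(\xi)\big)^{1/\nu}-(a^Mr)^{1/\nu}\Big|\le C_2\varepsilon\qquad(|\xi|\le T).$$

Put $C_1=2\nu(C_2+2)$, and take $a$ so large that $C_1\varepsilon\le1$. For $0\le t\le1$ we have $(1-t)^{1/\nu}\le1-t/\nu$ and $(1+t)^{1/\nu}\ge1+t/(2\nu)$. Consequently, for $|\xi|\le T$,

$$a^Mr\le1-C_1\varepsilon\ \Longrightarrow\ a^MN_\Omega(\xi)\le1-2\varepsilon, \tag{15}$$

$$a^Mr\ge1+C_1\varepsilon\ \Longrightarrow\ a^MN_\Omega(\xi)\ge1+2\varepsilon. \tag{16}$$

**Step III: Part (1).** By (15), the first term of $\theta$ is at most $(1-2\varepsilon)(1+CT)$. For $j\ge2$, the points of $E_j$ have modulus at least $a^{j-2}K\ge(j-1)K$. By (14), the remaining terms sum to at most

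$$C\sum_{j\ge2}a^{jM-(4M+1)(j-1)}\le C/a.$$

Thus $\theta\le1-2\varepsilon+o(\varepsilon)<1$ for large $a$, and Theorem A.1 applies.

**Step IV: Part (2).** The hypothesis and (14) give $a^{-M}\le r\le Ce^{-c\Lambda}$. Hence $\Lambda\le K/3$ for large $a$. It follows that $\lambda+\Lambda<K$ and $[\Lambda,3\Lambda]\subset\Omega$.

We claim that

$$N_\Omega(\xi)\ge\exp(-C\log^2a)\qquad\text{for all }\xi. \tag{17}$$

Every class $\xi+\Lambda\mathbb Z$ contains two points $\omega$ and $\omega+\Lambda$ of $[\Lambda,3\Lambda]$. If $h=0$, then $P=\kappa$, and (17) follows from the last bound in (13).

If $h>0$, we use the inequality

$$|\sin(h\Lambda/2)|\le|\sin(h\omega/2)|+|\sin(h(\omega+\Lambda)/2)|. \tag{18}$$

It shows that at one of the two points,

$$|P|\ge(hK)^{-\nu}\,|\sin(h\Lambda/2)|^\nu\, e^{-C(1+K^2)}.$$

On the other hand, $|\operatorname{sinc}kx|\le|\operatorname{sinc}x|$ for nonzero integers $k$. Since $\Lambda>\Lambda_0$, this gives $a^{-M}\le r\le C|\sin(h\Lambda/2)|^\nu$. The two estimates together prove (17).

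By (14) and (17), the terms of $\theta'$ with negative index sum to at most

$$\exp(C\log^2a)\sum_{j\ge1}a^{jM}\exp(-ca^{j-1/2})=o(\varepsilon).$$

For $j\ge1$ we have $a^{-j}\Omega\subset[-T,T]$. Within $I$, the function $N_{a^{-j}\Omega}$ therefore vanishes outside $[-T,T]$ and is at most $1+CT$ on $[-T,T]$. By (16), the terms with positive index sum to at most

$$\frac{1+CT}{(1+2\varepsilon)(1-a^{-M})}=1-2\varepsilon+o(\varepsilon).$$

Thus $\theta'<1$ for large $a$, and Theorem A.2 completes the proof. ∎

### A.2 Proof of Proposition 5.1

By (9), $P(\omega)=\gamma(|\omega|)\sin^2\omega$, where

$$\gamma(t)=\frac{\pi e^{-\pi t/2}}{t(1-e^{-\pi t})},\qquad\gamma(t+u)\le e^{-\pi u/2}\gamma(t)\quad(t>0,\ u\ge0).$$

Let $b\le0.57$, so that $\Lambda>11.023$. Every $a\in(1,8\cdot10^7]$ has a power in $[8900,\,8\cdot10^7]$. As in Corollary 4.1, it suffices to treat $a$ in that interval.

Take $T=40/a<0.0045$. On $[-T,T]$ we have $P>0.999$. Since $\gamma(11.018)<8.69\cdot10^{-9}$, we also have $N_{E_1}<1.23\cdot10^{-8}$ there. The first term of $\theta$ is therefore less than $0.986$. For $j\ge2$ we have $N_{E_j}\le\exp(-20\pi a^{j-2})$, so the other terms sum to less than $10^{-10}$. Theorem A.1 gives the frame property.

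Now let $b=0.57$ and $a\ge8.3\cdot10^7$, and take $\Omega=\{1\le|\eta|\le40\}$. For $|\xi|\le40/a$ we have $\sin^2(\Lambda\pm\xi)>0.9992$ and $\gamma(\Lambda\pm\xi)>8.609\cdot10^{-9}$. Hence $N_\Omega(\xi)>1.216\cdot10^{-8}$ for these $\xi$. Since $|P|\le1$, the terms of $\theta'$ with positive index sum to at most

$$\big((a-1)\cdot1.216\cdot10^{-8}\big)^{-1}<0.991.$$

By (18), $N_\Omega\ge0.24\,\gamma(40)>10^{-30}$ everywhere. Also $N_{a^j\Omega}\le\exp(-a^j)$ for $j\ge1$. The terms with negative index therefore sum to less than $10^{-10}$, and Theorem A.2 applies. ∎
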